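# A boundary layer approach to exhaustion times in Mean Field Games of Control with Absorption

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the infinite horizon Cournot mean field game of exhaustible resources with linear demand. Reserves are perturbed by independent Brownian motions of volatility $\sigma$ and absorbed at zero. For $\sigma=0$ the equilibrium exhaustion times are known in closed form. For every initial distribution and every positive reserve level, we prove that the exhaustion time fluctuates around its deterministic value on the scale $\sigma^{2/3}$, and that the rescaled fluctuation converges in total variation as $\sigma\to0$. The limit depends on a single parameter, which measures the weight of the competitors who hold the same reserves. When this weight is zero, its Laplace transform is $\mathrm{Ai}(0)/\mathrm{Ai}(2\lambda)$. Aggregate production converges at rate $\sigma$ in discounted $L^2$. This rate is exact if and only if the initial distribution has an atom in $(0,\infty)$.

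## 1 Introduction

This paper establishes a small noise limit theorem for the times at which producers run out of reserves in a mean field game (MFG) of resource extraction. MFGs were introduced by Huang, Malhamé and Caines [15] and by Lasry and Lions [17]. They were applied to exhaustible resources by Guéant, Lasry and Lions [12] and by Chan and Sircar [3].

In these models a producer leaves the market when her reserves reach zero. Most rigorous results on such absorption rely on a fixed, nondegenerate noise. Graber and Bensoussan [7] and Graber and Mouzouni [8] prove existence and uniqueness of equilibria on bounded domains. Graber and Sircar [9] study the master equation, and Campi and Fischer [2] treat general games with absorption.

Without noise much more is known. Graewe, Horst and Sircar [10] solve the Cournot game in closed form by first computing the exhaustion time $\tau^*(x)$ of a player with reserves $x$. Their method has been extended to liquidation games in [6]. We ask how well $\tau^*(x)$ predicts the exit of a producer whose reserves are slightly uncertain.

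Existing results on vanishing noise do not answer this question. In [8] the limit is taken under reflection, so that nobody exits, and no rate is given. Tang and Zhang [18] and Ciampa and Goffi [4] obtain rates for games without absorption in which players interact through their states. Formal small noise expansions of value functions in resource models go back to [3, 13]. We know of no limit theorem for the exit times, even for a monopolist.

We work with linear demand, interaction strength $\varepsilon\ge0$, discount rate $r>0$, an infinite horizon and an arbitrary initial distribution $\mu$. Let $\tau^\sigma(x)$ be the equilibrium exhaustion time when reserves carry independent Brownian noise of volatility $\sigma$. We prove that for every $x>0$,
$$
\Big(\frac{2r}{\sigma\,(2+\varepsilon\mu(x,\infty))}\Big)^{2/3}\big(\tau^\sigma(x)-\tau^*(x)\big)\longrightarrow \mathcal T_\chi,
\qquad \chi=\frac{2+\varepsilon\mu(x,\infty)}{2+\varepsilon\mu[x,\infty)},
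$$
in total variation. The limit has a density and depends only on $\chi$.

If $x$ is not an atom, then $\chi=1$ and $\mathbb E e^{-\lambda\mathcal T_1}=\mathrm{Ai}(0)/\mathrm{Ai}(2\lambda)$. This law has mean approximately $-1.458$. Thus centred noise of size $\sigma$ tends to advance exhaustion, and by much more than $\sigma$. At an atom a positive mass of players exits almost simultaneously, and for $\varepsilon>0$ their interaction survives the rescaling. We have no closed form for $\mathcal T_\chi$ when $\chi<1$, and we do not prove that different values of $\chi$ give different laws. Atoms in $(0,\infty)$ also decide whether the error in aggregate production is of exact order $\sigma$ or is $o(\sigma)$.

The main difficulty is that noise costs a player an amount of order $\sigma^2\log(1/\sigma)$, while the law of her exit time is decided at order $\sigma^2$. The key step is to follow the exhaustion time she would *plan* if the noise stopped. This shows that the logarithmic cost is the same for all good strategies and can be subtracted.

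The boundary layer equation and its solution by the logarithmic transformation [5] are not new. The law of $\mathcal T_1$ is also known, from Groeneboom's work on Brownian motion with parabolic drift [11]; see also [1]. Our comparison of two equilibria adapts the monotonicity argument of [17, 8].

Section 2 uses the monopolist to identify and solve the limiting control problem. Section 3 analyzes best responses, proves the limit theorems for the game, and closes with two examples.

## 2 The Monopoly Case

Let $W$ be a Brownian motion and $0<\sigma\le1$. A *control* is a progressively measurable process $q\ge0$ with $\mathbb E\int_0^\infty e^{-rt}q_t^2dt<\infty$. Reserves follow
$$
dX_t=-q_t\,dt+\sigma\,dW_t,\qquad X_0=x,
$$
until the time $\tau$ at which they reach zero. Afterwards $X=q=0$, and all feedback rules vanish at zero.

Integration by parts turns the monopolist's revenue into
$$
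\mathbb E\int_0^\infty e^{-rt}q_t(1-q_t)\,dt=x-\mathbb E\int_0^\infty e^{-rt}(rX_t+q_t^2)\,dt .
$$
Measure time in units of $\ell=(\sigma/r)^{2/3}$ and reserves in units of $r\ell^2$. As $\sigma\to0$ discounting formally disappears. We are led to the *limit problem*
$$
\text{minimize}\quad \mathbb E\int_s^\infty(c_uY_u+v_u^2)\,du,\qquad dY_u=-v_u\,du+dB_u,\quad Y_s=y, \tag{2.1}
$$
where $v\ge0$ and $Y$ is absorbed at its first zero $T$. For the monopolist $c\equiv1$. With the game in mind, we fix $\chi\in(0,1]$ and let $c_u=\chi$ for $u<0$ and $c_u=1$ for $u\ge0$.

Let $\mathbb W_{s,y}$ be the law of $Y$ when $v=0$, and put
$$
Z(s,y)=\mathbb E_{\mathbb W_{s,y}}e^{-\frac12\int_s^\infty cY},\qquad V=-2\log Z,\qquad \hat v=\tfrac12V_y .
$$
Let $\mathbb G_{s,y}$ have density $Z(s,y)^{-1}e^{-\frac12\int_s^\infty cY}$ with respect to $\mathbb W_{s,y}$. Since $\mathrm{Ai}''(y)=y\,\mathrm{Ai}(y)$, optional stopping gives the classical formula
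$$
\mathbb E_{\mathbb W_{0,y}}e^{-\lambda T-\frac12\int_0^TY}=\frac{\mathrm{Ai}(y+2\lambda)}{\mathrm{Ai}(2\lambda)},\qquad\lambda\ge0. \tag{2.2}
$$
Hence $Z\ge\mathrm{Ai}(y)/\mathrm{Ai}(0)$, with equality if $s\ge0$ or $\chi=1$. It follows that $0\le V\le C(y+y^{3/2})$. As $Z$ decreases in $y$, we have $\hat v\ge0$.

**Theorem 2.1 (Verification Theorem).** *For $R>s$ and every $v\ge0$ with $\mathbb E\int_s^Rv^2<\infty$,*
$$
\mathbb E\Big[\int_s^R(cY+v^2)\,du+V(R,Y_R)\Big]=V(s,y)+\mathbb E\int_s^R\big(v_u-\hat v(u,Y_u)\big)^2du .
$$
*Under the feedback $\hat v$ the state has law $\mathbb G_{s,y}$, and the cost (2.1) equals $V(s,y)$.*

*Proof.* By the Feynman–Kac formula, $Z_s+\frac12Z_{yy}=\frac12cyZ$. Therefore $V_s+\frac12V_{yy}+cy=\hat v^2$. Itô's formula gives the identity; the localization is removed using $Y_u\le y+\sup_{[s,R]}|B-B_s|$.

Under $\mathbb W_{s,y}$, the process $Z(u,Y_u)e^{-\frac12\int_s^ucY}$ is a bounded martingale with stochastic logarithm $-\int\hat v\,dB$. Girsanov's theorem thus identifies $\mathbb G_{s,y}$. Finally, $Ve^{-V/2}\le1$ gives
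$$
\mathbb E_{\mathbb G_{s,y}}V(R,Y_R)\le \mathbb W_{s,y}(T>R)/Z(s,y)\to0\qquad(R\to\infty).\qquad\square
$$

We write $d_{TV}(\pi,\pi')=\sup_A|\pi(A)-\pi'(A)|$.

**Proposition 2.2.** *Let $\chi=1$ and let $T_y$ be the absorption time under $\mathbb G_{0,y}$. As $y\to\infty$, $T_y-2\sqrt y$ converges in total variation to a random variable $\mathcal T_1$ that has a density and satisfies*
$$
\mathbb E e^{-\lambda\mathcal T_1}=\mathrm{Ai}(0)/\mathrm{Ai}(2\lambda),\qquad \lambda\ge0 .
$$

*Proof.* By (2.2),
$$
\mathbb E e^{-\lambda T_y}=\frac{\mathrm{Ai}(y+2\lambda)\,\mathrm{Ai}(0)}{\mathrm{Ai}(y)\,\mathrm{Ai}(2\lambda)},\qquad\text{and}\qquad \frac{\mathrm{Ai}(y+2\lambda)}{\mathrm{Ai}(y)}\sim e^{-2\lambda\sqrt y}.
$$
The time $T_y$ is the sum of the passage time $T_{y,1}$ to level $1$ and an independent copy of $T_1$. The Laplace transform of $T_{y,1}-2\sqrt y$ converges on $[0,\infty)$ to $\mathrm{Ai}(1)/\mathrm{Ai}(1+2\lambda)$, which is continuous at zero. So this variable converges weakly. Since $\mathbb G_{0,1}\ll\mathbb W_{0,1}$, the time $T_1$ has a density. Convolution with a fixed density turns weak convergence into convergence in total variation. $\square$

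*Remark 2.3.* The mean of $\mathcal T_1$ is $-2\nu$ and its variance is $4\nu^2$, where $\nu=-\mathrm{Ai}'(0)/\mathrm{Ai}(0)\approx0.729$. If $f$ is its density, then $f(t)f(-t)$ is proportional to Chernoff's density, that of $\arg\max_t(B_t-t^2/4)$; see [11, 1].

We shall repeatedly use a consequence of Girsanov's theorem and Pinsker's inequality. Let $Y$ be controlled by $v$, and $Y'$ by a feedback $f$ for which the state equation is well posed. If both start from the same sub-probability law, then on any finite time interval, with or without absorption,
$$
d_{TV}(\mathrm{Law}\,Y,\mathrm{Law}\,Y')^2\le\tfrac14\,\mathbb E\int\big(v_u-f(u,Y_u)\big)^2du . \tag{2.3}
$$

## 3 The Mean Field Game

There is now a continuum of players with independent noises. Their initial reserves have law $\mu$ on $[0,\infty)$, and $S(x)=\mu(x,\infty)$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(e^{-rt}dt)$, and $\bar q_t=\mathbb Eq_t$.

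Given a measurable aggregate rate $Q$ with values in $[0,\frac12]$, let $P=1-\varepsilon Q$. A player maximizes
$$
J(q)=\mathbb E\int_0^\infty e^{-rt}q_t(P_t-q_t)\,dt .
$$
If $q(x)$ denotes her best response, put $\mathcal RQ=\int\bar q(x)\,\mu(dx)$. An *equilibrium* is a fixed point of $\mathcal R$.

### 3.1 The best response function

Let $u(t,y)$ be the value, discounted to time $t$, of holding reserves $y$ at time $t$. We first collect some standard facts.

**Proposition 3.1.** *The function $u(t,\cdot)$ is concave and $0\le u_y\le1$. The unique best response is given by the feedback $\hat q=\frac12(P_t-u_y)^+$. Every control satisfies*
$$
u(0,x)-J(q)\ge\mathbb E\int_0^\infty e^{-rt}\big(q_t-\hat q(t,X_t)\big)^2dt, \tag{3.1}
$$
*and likewise from any starting time. Along the optimal path, $e^{-rt}u_y(t,X_t)$ agrees on $[0,\tau)$ with a martingale $M$ taking values in $[0,1]$.*

*Proof.* Let $H(z)=\max_{0\le q\le1}q(z-q)$, and consider
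$$
u_t+\tfrac{\sigma^2}2u_{yy}-ru+H(P_t-u_y)=0,\qquad u(t,0)=0 .
$$
Since $H$ is Lipschitz, Duhamel's formula solves this equation on finite horizons with zero terminal data. Letting the horizon grow gives a bounded solution, which lies in $W^{1,2}_{p,\rm loc}$ on $\{y>0\}$ for all $p<\infty$. By the Itô–Krylov formula [16], it is the value for controls $q\le1$. Bounded feedbacks give unique strong solutions [19].

An additional reserve $h$ can be left unused, and it earns at most $h$. Hence $0\le u_y\le1$ and $H(P_t-u_y)=\hat q^2$. Itô's formula now gives (3.1) for all controls, with equality for $\hat q$.

For concavity, smooth $P$ and $H\ge0$, take a finite horizon, and arrange that $H(P_t)=0$ near it. Then $u_{yy}$ solves a homogeneous linear parabolic equation. It vanishes at the horizon and equals $-2\sigma^{-2}H\le0$ at $y=0$. So $u_{yy}\le0$ by the maximum principle, and concavity passes to the limit.

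Finally, $w=u_y$ solves $w_t+\frac{\sigma^2}2w_{yy}-\hat qw_y-rw=0$, and so it lies in $W^{1,2}_{p,\rm loc}$. Since $w$ is bounded, the last claim follows. $\square$

#### 3.1.1 The deterministic benchmark

We recall the solution of [10]. Let
$$
\phi(t)=t-\frac{1-e^{-rt}}r,\qquad\psi(x)=2x+\varepsilon\int_0^xS,\qquad\tau^*=\phi^{-1}\circ\psi,\qquad\xi^*=(\tau^*)^{-1},
$$
and
$$
\kappa_t=\frac{2r}{2+\varepsilon S(\xi^*(t))},\qquad q^*_t(x)=\frac12\int_{t\wedge\tau^*(x)}^{\tau^*(x)}\kappa_se^{-r(s-t)}ds,\qquad Q^*=\int q^*(x)\,\mu(dx).
$$
For any $\mu$, Fubini's theorem gives
$$
P^*_t:=1-\varepsilon Q_t^*=\int_t^\infty\kappa_se^{-r(s-t)}ds .
$$
Thus $\kappa=rP^*-\dot P^*$ is the cost of holding one unit of reserves. Up to the factor $r$, it is the expression in the compatibility condition of [10].

For a general state $(t,y)$, define the remaining time $\theta=\theta(t,y)$ and the rate $q^0=q^0(t,y)$ by
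$$
y=\frac1{2r}\int_0^\theta\kappa_{t+s}(1-e^{-rs})\,ds,\qquad q^0=\frac12\int_0^\theta\kappa_{t+s}e^{-rs}ds .
$$
Along $\dot y=-q^0$, the *planned exhaustion time* $t+\theta$ is constant. We denote the resulting production plan by $q^{t,y}$. In particular $\theta(0,x)=\tau^*(x)$ and $q^{0,x}=q^*(x)$.

Put $u^0(t,y)=\int_0^y(P^*_t-2q^0(t,z))\,dz$ and $a(\theta)=r/(e^{r\theta}-1)$. Direct computation gives
$$
q^0_y=a(\theta),\qquad e^{-rt}u^0_y=\int_{t+\theta}^\infty\kappa_se^{-rs}ds,\qquad u^0_t-ru^0+(q^0)^2=0 .
$$
Both $q^0$ and $u^0$ are concave in $y$. With constants depending only on $r$ and $\varepsilon$,
$$
q^0\asymp\theta\wedge1\asymp\sqrt{y\wedge1},\qquad\theta_y\asymp\frac1{\theta\wedge1},\qquad a\asymp\frac{e^{-r\theta}}{\theta\wedge1},\qquad|a'|\asymp\frac{e^{-r\theta}}{(\theta\wedge1)^2}. \tag{3.2}
$$

For a control $q$, write $\theta_t=\theta(t,X_t)$, $\Theta_t=t+\theta_t$ and $g_t=q_t-q^0(t,X_t)$. If the price is $P=P^*+p$, Itô's formula for $e^{-rt}u^0(t,X_t)$ and monotone convergence yield
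$$
J(q)=u^0(0,x)+\langle p,\bar q\rangle-\mathbb E\int_0^\tau e^{-rt}\big(g_t^2+\sigma^2a(\theta_t)\big)dt . \tag{3.3}
$$

#### 3.1.2 A priori estimates

The last term in (3.3) contains the logarithmic cost of noise. We show that it hardly depends on the control. Fix $x>0$, write $\tau^*=\tau^*(x)$, and set
$$
\delta=\sigma^{2/3},\qquad\vartheta_t=(\tau^*-t)\wedge1,\qquad\rho=(\tau^*-\delta)^+\wedge\inf\{t:|\Theta_t-\tau^*|\ge\vartheta_t/2\},
$$
$$
G^2=\int_0^\tau e^{-rt}g_t^2\,dt,\qquad K=1+\sigma^{-2}\mathbb EG^2,
$$
$$
\Lambda(\theta)=\int_0^{(\theta-\delta)^+}e^{-rt}a(\theta-t)\,dt=e^{-r\theta}\log^+\frac{e^{r\theta}-1}{e^{r\delta}-1}.
$$

**Proposition 3.2.** *Every control satisfies the following bounds, where $C$ depends only on $r,\varepsilon$, and $C_x$ also on $x$.*

1. *For $0\le t\le\tau^*-\delta$,*
$$\mathbb P(\rho\le t)\le C_xK\sigma^2\vartheta_t^{-3},\qquad \mathbb E\sup_{s\le t\wedge\rho}(\Theta_s-\tau^*)^2\le C_xK\sigma^2\vartheta_t^{-1}.$$
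2. $\mathbb E\int_\rho^\tau e^{-rt}(q_t^2+X_t\wedge1+\delta^2)\,dt\le CK\sigma^2$.
3. $-C\sqrt K\le\mathbb E\int_0^\tau e^{-rt}a(\theta_t)\,dt-\Lambda(\tau^*)\le CK$.
4. $\|\bar q-q^*(x)\|^2\le CK\sigma^2$.

*Proof. Step 1: before $\rho$.* Let $\gamma=e^{-r\tau^*}$ and $N_t=\gamma^{-1}\int_{\tau^*}^{\Theta_t}\kappa_se^{-rs}ds$. For $t\le\rho$ we have $X_t>0$, and
$$
\theta_t\wedge1\asymp\vartheta_t,\qquad|N_t|\asymp|\Theta_t-\tau^*|,\qquad q^0(t,X_t)-q^*_t=\tfrac12\gamma e^{rt}N_t .
$$
The function $e^{-rt}u^0_y$ lies in $W^{1,2}_{\infty,\rm loc}$ and is constant along $\dot y=-q^0$. By Itô's formula and (3.2),
$$
dN_t=\alpha_t(\sigma\,dW_t-g_t\,dt)+O(\sigma^2\vartheta_t^{-3})\,dt,\qquad\alpha_t=2\gamma^{-1}e^{-rt}a(\theta_t)\asymp\vartheta_t^{-1}. \tag{3.4}
$$
Put $U_t=\sigma\int_0^{t\wedge\rho}\alpha\,dW$. The Cauchy–Schwarz inequality gives, for $t\le\rho$,
$$
|N_t|\le Ce^{rt/2}G\,\vartheta_t^{-1/2}+|U_t|+Ce^{rt/3}\sigma^2\vartheta_t^{-2}. \tag{3.5}
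$$
Doob's inequality now yields the second bound in part 1.

Let $U^*=\sup_te^{-rt/3}|U_t|$. Integration by parts shows that $U^*\le2\sup_t|\int_0^te^{-rs/3}dU_s|$. This martingale has quadratic variation at most $C\sigma^2/\delta=C\delta^2$. Hence $\mathbb E(U^*)^3\le C\delta^3=C\sigma^2$.

At time $\rho$, either $\vartheta_\rho\le\delta$, or $\delta<\vartheta_\rho\le C|N_\rho|$. In the second case one of the three terms in (3.5) is at least a fixed multiple of $\vartheta_\rho$. In both cases $e^{-r\rho}\vartheta_\rho^3\le C(G^2+(U^*)^3+\sigma^2)$. Therefore
$$
\mathbb E\,e^{-r\rho}\vartheta_\rho^3\le CK\sigma^2, \tag{3.6}
$$
and Markov's inequality completes part 1.

*Step 2: after $\rho$.* Write $z=\sqrt{y\wedge1}$ and $F=z^2+\sigma^2/z$. Note that $F\ge\delta^2$. Choose $b>0$ with $q^0\ge bz$, and define
$$
f(0)=0,\qquad f'(y)=\frac{2z}b+\frac{A\delta^2}{\delta+z}.
$$
For $y<1$ and $\zeta=z/\delta$,
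$$
\frac{\sigma^2}2f''-q^0f'\le-2z^2-\frac{\sigma^2}z\Big[A\Big(\frac1{4(1+\zeta)^2}+\frac{b\zeta^2}{1+\zeta}\Big)-\frac1{2b}\Big].
$$
For a large constant $A$ this is at most $-F$. For $y>1$ the left side is at most $-2\le-F$. Moreover $(f')^2\le CF$, so that $|gf'|\le F/2+Cg^2$. Also $f\le C(z^3+\sigma^2)$ on $[0,1]$.

Apply Itô's formula to $e^{-rt}f(X_t)$ from $\rho'=\inf\{t\ge\rho:X_t\le1\}$. On $[\rho,\rho')$ we have $F\le2$, and this interval is empty unless $z_\rho=1$. Since $z_{\rho'}=z_\rho\le C\vartheta_\rho$, (3.6) gives
$$
\mathbb E\int_\rho^\tau e^{-rt}F(X_t)\,dt\le C\big(\mathbb Ee^{-r\rho}z_\rho^3+\sigma^2+\mathbb EG^2\big)\le CK\sigma^2. \tag{3.7}
$$
Part 2 follows because $q^2\le2g^2+Cz^2$.

*Step 3: the cost of noise.* As $a\le C/z$, the integral in part 3 over $[\rho,\tau]$ has expectation between $0$ and $CK$, by (3.7). Before $\rho$,
$$
e^{-rt}|a(\theta_t)-a(\tau^*-t)|\le C\gamma|N_t|\vartheta_t^{-2}\le Ce^{-rt/2}\vartheta_t^{-2}\big(G\delta^{-1/2}+U^*+\delta\big).
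$$
The integral of this bound over $[0,\rho]$ is at most $C(G/\sigma+U^*/\delta+1)$, whose mean is at most $C\sqrt K$. The part of the integral $\Lambda(\tau^*)$ beyond $\rho$ is at most $C\delta^{-1}e^{-r\rho}\vartheta_\rho$. By (3.6) its mean is at most $CK^{1/3}$. This proves part 3.

*Step 4: the mean rate.* We decompose
$$
q_t-q_t^*=(q_t-q^*_t)1_{\{t\ge\rho\}}+g_t1_{\{t<\rho\}}+\tfrac12\gamma e^{rt}\big(N_{t\wedge\rho}-N_\rho1_{\{t\ge\rho\}}\big)1_{\{t<\tau^*\}} .
$$
Both $\int_\rho^\infty e^{-rt}(q^*_t)^2dt$ and $\gamma^2N_\rho^2\int_\rho^{\tau^*}e^{rt}dt$ are at most $Ce^{-r\rho}\vartheta_\rho^3$. In view of (3.6) and part 2, only the term with $N_{t\wedge\rho}$ remains.

Let $\lambda_t=\int_t^{\tau^*}e^{rs}ds\asymp\vartheta_t/\gamma$. By (3.4),
$$
\gamma|\mathbb EN_{t\wedge\rho}|\le C\int_0^t\frac{j_s}{\lambda_s}\,ds,\qquad j_s=\big(\mathbb E|g_s|+\sigma^2\vartheta_s^{-2}\big)1_{\{s<\tau^*-\delta\}} .
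$$
Hardy's inequality, in the variable $\lambda$, gives
$$
\int_0^{\tau^*}e^{rt}\Big(\int_0^t\frac{j_s}{\lambda_s}ds\Big)^2dt\le4\|j\|^2\le CK\sigma^2.\qquad\square
$$

For the rest of Section 3.1 we consider families of prices with the following property. Theorem 3.5 will verify it in equilibrium.

**Assumption 1.** The price is $P=P^*+p$, where $p=p^\sigma$ satisfies $\|p\|=O(\sigma)$.

**Corollary 3.3.** *Under Assumption 1 the following hold.*

1. *For best responses, $K$ is bounded uniformly in $x$ and $\sigma$.*
2. *Uniformly in $y$ and locally uniformly in $t$,*
$$
u(t,y)=u^0(t,y)-\sigma^2\Lambda(\theta(t,y))+\int_t^\infty e^{-r(s-t)}p_sq_s^{t,y}ds+O(\sigma^2). \tag{3.8}
$$
3. *$u_y=u^0_y+O(\sigma)$ on compact subsets of $[0,\infty)\times(0,\infty)$.*
4. *For fixed $t'>\tau^*(x)$, the best response satisfies $\|\bar q\,1_{[t',\infty)}\|=o(\sigma)$ and $\mathbb EX_{t'}=o(\sigma)$.*

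*Proof.* Compare the best response in (3.3) with the feedback $q^0$, for which $K=1$. Parts 3 and 4 of Proposition 3.2 give $K\le C(1+\|p\|/\sigma)\sqrt K$. This proves part 1, and then (3.8) at $t=0$. The estimates used only that $2r/(2+\varepsilon)\le\kappa\le r$, so they also apply from later starting times.

On compact sets $u^0_{yy}$ is bounded, and the two middle terms of (3.8) are $O(\sigma)$-Lipschitz in $y$. By concavity, $u_y$ lies between the difference quotients of $u$ with steps $\pm\sigma$. This gives part 3.

Proposition 3.2(2) gives $\mathbb P(\tau>t')=O(\delta)$. Since $\bar q_t^2\le\mathbb P(\tau>t')\,\mathbb Eq_t^2$ for $t\ge t'$, it also gives the first claim in part 4. As $X\wedge1$ is a supermartingale, the same estimate yields $\mathbb E(X_{t'}\wedge1)=O(\sigma^2)$. The fourth moment of $X_{t'}$ is bounded, so $\mathbb EX_{t'}=O(\sigma^{3/2})$ by Hölder's inequality. $\square$

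For the monopolist $p=0$. In this case (3.8) shows that noise costs $\frac23e^{-r\tau^*(x)}\sigma^2\log(1/\sigma)+O(\sigma^2)$ for each fixed $x>0$.

#### 3.1.3 The final phase

From now on constants may depend on $x$. Put $k=\kappa_{\tau^*}$ and $\ell=(\sigma/k)^{2/3}$. With $t=\tau^*+\ell s$, define
$$
Y_s=\frac{X_t}{k\ell^2},\qquad v_s=\frac{q_t}{k\ell},\qquad h_s=\frac{p_t}{k\ell},\qquad c^\sigma_s=\frac{\kappa_t}k,\qquad\Delta_s=\frac{\Theta_t-\tau^*}\ell .
$$
Then $dY=-v\,ds+dB$. Moreover $c^\sigma\to c$ locally uniformly, where $c$ is the function of Section 2 with
$$
\chi=\chi(x)=\frac{2+\varepsilon\mu(x,\infty)}{2+\varepsilon\mu[x,\infty)} .
$$
The rescaled deterministic reserves $y^*_s$ and rate $v^*_s$ converge locally uniformly to $\chi(s^-)^2/4$ and $\chi s^-/2$.

Fix a large $L$ and let $t_L=\tau^*-\ell L$. Let $\pi$ be the sub-probability law of $Y_{-L}$ on the event $\{\rho>t_L\}$, under the best response. Before $\rho$ we have $|Y_s-y^*_s|\le C|s||\Delta_s|$. Proposition 3.2(1) therefore shows that, for small $\sigma$, $\pi$ is supported in $[\chi L^2/20,L^2]$ and
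$$
\pi(\mathbb R)\ge1-CL^{-3},\qquad\int(y-\chi L^2/4)^2\,\pi(dy)\le CL, \tag{3.9}
$$
with $C$ independent of $L$.

Integrating by parts as in Section 2, we find that from time $-L$ onwards the best response minimizes
$$
\mathcal C(v)=\mathbb E\int_{-L}^\infty w_s\big(c_s^\sigma Y_s+v_s^2-h_sv_s\big)ds,\qquad w_s=e^{-r\ell(s+L)}. \tag{3.10}
$$
Assumption 1 gives $\int_{-L}^\infty wh^2\le C$.

The next lemma compares two sequences of such problems with $\sigma_n,\sigma_n'\to0$ and the same $\chi$. They may come from different games. The second may also be the limit problem (2.1), for which $w'=1$ and $h'=0$. We denote their values at time $-L$ by $\mathcal V,\mathcal V'$. For an initial law $m$, we denote their optimal path laws by $\mathbb P_m,\mathbb P'_m$ and their mean rates by $v_m,v'_m$.

**Lemma 3.4.** *Let $m=m_n$ and $m'=m_n'$ be sub-probability measures on $[0,L^2]$. For every $R\ge1$ and all large $n$ there is $R_n\in[R,2R]$ such that*
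$$
d_{TV}(\mathbb P_m,\mathbb P'_m)^2\le\int(\mathcal V-\mathcal V')\,d(m-m')+\int_{-L}^{R_n}(h-h')(v_m-v'_{m'})\,ds+C_LR^{-1/2}.
$$

*Proof.* Let $(Y,v)$ and $(Y',v')$ be the optimal pairs started from $m$ and $m'$. Using the feedback of Theorem 2.1 as a competitor shows that $\mathcal V\le C_L$ on $[0,L^2]$. Hence $\mathbb E\int w(Y+v^2)\le C_L$, and likewise in the second problem. We can therefore choose $R_n$ with $\mathbb EY_{R_n}+\mathbb EY'_{R_n}\le C_L/R$.

Comparison with Brownian motion gives $\mathbb EY_{R_n}^4\le C_LR^2$ and $\mathbb P(Y_{R_n}>0)\le C_LR^{-1/2}$, under any control. By Hölder's inequality, $\mathbb EY_{R_n}^{3/2}\le C_LR^{-1/2}$.

Let $\tilde v$ follow $v$ until $R_n$, and the feedback of Theorem 2.1 afterwards. We use $V\le C(y+y^{3/2})$ and $|hv|\le v^2+\frac14h^21_{\{Y>0\}}$. They show that the part of $\mathcal C'(\tilde v)$ after $R_n$ is at most $C_LR^{-1/2}$, and that the part of $\mathcal C(v)$ after $R_n$ is at least $-C_LR^{-1/2}$. Before $R_n$, the weights and holding costs of the two problems have the same uniform limits. Thus, for large $n$,
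$$
\mathcal C'(\tilde v)\le\int\mathcal V\,dm+\int_{-L}^{R_n}(h-h')v_m\,ds+C_LR^{-1/2}.
$$

Let $f'$ be the optimal feedback of the second problem. By (3.1) or Theorem 2.1, for large $n$,
$$
\mathcal C'(\tilde v)\ge\int\mathcal V'\,dm+\tfrac12\mathcal E,\qquad\mathcal E=\mathbb E\int_{-L}^{R_n}\big(v_s-f'(s,Y_s)\big)^2ds .
$$
Exchange the roles of the two problems and add the resulting inequalities. This bounds $\mathcal E/2$ by the right side of the claim. Finally, (2.3) and the bound on survival give $d_{TV}(\mathbb P_m,\mathbb P'_m)\le\frac12\sqrt{\mathcal E}+C_LR^{-1/2}$. $\square$

Take the limit problem as the second problem, put $m=m'=\pi$, and let $n\to\infty$ and then $R\to\infty$. We obtain
$$
h\to0\text{ in }L^2_{\rm loc}(\mathbb R)\quad\Longrightarrow\quad d_{TV}\Big(\mathbb P_\pi,\int\mathbb G_{-L,y}\,\pi(dy)\Big)\to0 . \tag{3.11}
$$

### 3.2 Solution to the MFG

Existence and uniqueness follow from the usual monotonicity argument; compare [8]. Our estimates add a rate that is uniform in $\mu$.

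**Theorem 3.5.** *For every $\mu$ and $0<\sigma\le1$ there is a unique equilibrium $Q^\sigma$. It satisfies*
$$
\|Q^\sigma-Q^*\|\le\|\mathcal RQ^*-Q^*\|\le C(r,\varepsilon)\,\sigma . \tag{3.12}
$$

*Proof.* Adding the optimality inequalities for two aggregate rates gives $\langle Q-Q',\mathcal RQ-\mathcal RQ'\rangle\le0$. (For $\varepsilon=0$ the map $\mathcal R$ is constant.)

If $Q_n\to Q$, the best responses to $Q_n$ are asymptotically optimal against $Q$. By (3.1) and a rescaled form of (2.3), their mean rates converge to that of the best response to $Q$. So $\mathcal R$ is continuous.

A continuous monotone map $\Phi$ on a bounded closed convex subset of a Hilbert space admits a point $Q$ with $\langle\Phi Q,Q'-Q\rangle\ge0$ for all $Q'$ in that set [14]. Taking $\Phi=\mathrm{id}-\mathcal R$ and $Q'=\mathcal RQ$ gives a fixed point $Q^\sigma$.

Monotonicity yields $\|Q^\sigma-Q\|\le\|\mathcal RQ-Q\|$ for every $Q$. This proves uniqueness and the first inequality. The second follows from Corollary 3.3(1) with $p=0$ and Proposition 3.2(4). $\square$

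Thus $p=-\varepsilon(Q^\sigma-Q^*)$ satisfies Assumption 1. For the best response to $Q^\sigma$ from $x$, we write $\tau^\sigma(x)$ for the exhaustion time and put $e(x)=\bar q(x)-q^*(x)$. We know that $\|e(x)\|\le C\sigma$ uniformly in $x$.

#### 3.2.1 Aggregate production

Near time $\tau^*(x)$, only the players who exit at that time cause an error of order $\sigma$. Those who remain in the market dampen it.

**Lemma 3.6.** *Let $x>0$, and let $I_\sigma$ be intervals whose endpoints tend to $\tau^*(x)$. Then, in $L^2(I_\sigma)$,*
$$
\big(1+\tfrac\varepsilon2S(x)\big)(Q^\sigma-Q^*)=\mu\{x\}\,e(x)+o(\sigma).
$$
*In particular, in the variables of Section 3.1.3,*
$$
h+2(\chi^{-1}-1)(\bar v-v^*)\to0\quad\text{in }L^2_{\rm loc}(\mathbb R). \tag{3.13}
$$

*Proof.* We first exclude sharp drops in the price on bounded time intervals. There $u=u^0+O(\sigma)$ by (3.8). Concavity then gives $u_y(t,y)\ge u^0_y(t,y+\sqrt\sigma)-C\sqrt\sigma$. If $p_t\le0$, every player therefore satisfies
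$$
q_t\le q^0(t,X_t+\sqrt\sigma)+C\sqrt\sigma .
$$
Her mean reserves differ from the deterministic ones by $|\int_0^te|\le C\sigma$. The function $q^0(t,\cdot)$ is concave and uniformly $\frac12$-Hölder. Jensen's inequality thus gives $\bar q_t\le q_t^*+C\sigma^{1/4}$, uniformly in her initial reserves. Integrating against $\mu$ shows that $p_t\ge-C\sigma^{1/4}$ for almost every such $t$.

Now fix initial reserves $y>x$, and let $t\in I_\sigma$ with $\sigma$ small. For this player $\mathbb P(\rho\le t)=O(\sigma^2)$. On $\{t<\rho\}$ her reserves lie in a fixed compact subset of $(0,\infty)$. Corollary 3.3(3) and Proposition 3.2(1) give
$$
\bar q_t(y)=\big(q_t^*(y)+p_t/2\big)^++O(\sigma).
$$
By the first paragraph we may drop the positive part. Since $|I_\sigma|\to0$, we obtain $e(y)=p/2+o(\sigma)$ in $L^2(I_\sigma)$.

For $y<x$, Corollary 3.3(4) gives $e(y)=o(\sigma)$ in $L^2(I_\sigma)$. In both cases the remainders are $O(\sigma)$ uniformly in $y$. The claim follows by dominated convergence from $Q^\sigma-Q^*=\int e\,d\mu$. $\square$

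**Theorem 3.7.** *If $\mu$ has no atom in $(0,\infty)$, then $\|Q^\sigma-Q^*\|=o(\sigma)$. Otherwise*
$$\liminf_{\sigma\to0}\sigma^{-1}\|Q^\sigma-Q^*\|>0 .$$

*Proof.* *The case without atoms.* Define $\tilde e(y)$ like $e(y)$, but for the best response to $Q^*$. Fix $y>0$ and $0<t_1<\tau^*(y)<t'\le\tau^*(y)+1$. By Corollary 3.3(3), for small $\sigma$ we have $q_t=\frac12(P^*_t-e^{rt}M_t)$ whenever $t<\rho\wedge t_1$. Since $M$ is a bounded martingale and $\mathbb P(\rho\le t_1)=O(\sigma^2)$,
$$
\tilde e_t(y)=b_\sigma e^{rt}+O(\sigma^2)\quad\text{on }[0,t_1),\qquad b_\sigma=\tfrac12\big(u^0_y(0,y)-M_0\big).
$$
By Corollary 3.3(4), $\int_0^{t'}\tilde e=-\mathbb EX_{t'}=o(\sigma)$. Also $|\int_{t_1}^{t'}\tilde e|\le C_y\sigma\sqrt{t'-t_1}$. Letting $t_1$ and $t'$ approach $\tau^*(y)$ shows that $b_\sigma=o(\sigma)$.

Together with Corollary 3.3(4), this shows that $\tilde e(y)$ is $o(\sigma)$ in norm outside every neighbourhood of $\tau^*(y)$. Hence $\langle\tilde e(y),\tilde e(y')\rangle=o(\sigma^2)$ for $y\ne y'$. As $\tilde e(0)=0$, bounded convergence gives
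$$
\|\mathcal RQ^*-Q^*\|^2=\iint\langle\tilde e(y),\tilde e(y')\rangle\,\mu(dy)\mu(dy')=o(\sigma^2).
$$
Now apply (3.12).

*The case of an atom $x>0$.* Suppose that $\|Q^\sigma-Q^*\|=o(\sigma)$ along a sequence. Then $h\to0$ in $L^2_{\rm loc}$, and Lemma 3.6 gives $\int_0^1\bar v\,ds\to0$. Choose $L$ with $\pi(\mathbb R)\ge\frac12$. Under $\mathbb P_\pi$ the variables $Y_0,Y_1$ are uniformly integrable, so (3.11) yields
$$
\int_0^1\bar v\,ds\ge\mathbb E_{\mathbb P_\pi}[Y_0-Y_1]=\int\mathbb E_{\mathbb G_{-L,y}}[Y_0-Y_1]\,\pi(dy)+o(1).
$$
The last integrand is continuous in $y>0$. It is strictly positive, because $\mathbb G_{-L,y}$ is equivalent to $\mathbb W_{-L,y}$ and $\hat v=-\mathrm{Ai}'/\mathrm{Ai}>0$ after time $0$. It is therefore bounded away from zero on $[\chi L^2/20,L^2]$, a contradiction. $\square$

#### 3.2.2 Exhaustion times

We can now prove the main result.

**Theorem 3.8.** *There are absolutely continuous laws $\mathcal T_\chi$, $0<\chi\le1$, with the following property. For all $r>0$ and $\varepsilon\ge0$, every initial distribution $\mu$ and every $x>0$,*
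$$
\Big(\frac{2r}{\sigma(2+\varepsilon S(x))}\Big)^{2/3}\big(\tau^\sigma(x)-\tau^*(x)\big)\longrightarrow\mathcal T_{\chi(x)}
$$
*in total variation as $\sigma\to0$. If $\varepsilon\mu\{x\}=0$, the limit is the law $\mathcal T_1$ of Proposition 2.2.*

*Proof.* The left side is the absorption time of $Y$. By the Markov property and (3.9), its law is within $CL^{-3}$ of its law under $\mathbb P_\pi$.

*The case $\chi=1$.* By (3.13) we may apply (3.11). The law in question is therefore within $CL^{-3}+o(1)$ of the mixture, under $\pi(dy)$, of the laws of
$$
T_y-L=(T_y-2\sqrt y)+(2\sqrt y-L).
$$
By (3.9), the second term is of order $L^{-1/2}$ in probability. Let $\sigma\to0$ and then $L\to\infty$. Proposition 2.2 and the continuity of translations in $L^1$ give the claim.

*The case $\chi<1$.* Take two games, possibly identical, with reserve levels that have the same $\chi$. Take any two sequences $\sigma_n,\sigma_n'\to0$. We show that along a subsequence the distance between the two rescaled laws tends to zero. It follows that the laws are Cauchy in total variation and that their limit depends only on $\chi$. The limit is absolutely continuous because each $\tau^\sigma(x)$ has a density, by Girsanov's theorem.

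Below, constants $C$ do not depend on $L$. We call a quantity *negligible* if it tends to zero when first $n\to\infty$ and then $L\to\infty$.

*Step 1: the laws $\pi$ and $\pi'$ merge.* Let $\hat g_s=g_t/(k\ell)$. By Corollary 3.3(1), the measures $\mathbb E\hat g_s^2\,1_{\{-\tau^*/\ell<s<0\}}ds$ have bounded mass. Pass to a subsequence along which they converge vaguely in both games. The limits are finite measures. So $\mathbb E\int_{-L'}^{-L}\hat g^2ds$ is negligible, where $L'=L^{3/2}$.

Let $D=Y-y^*$. Recall that $q^0_y=a(\theta)=1/\theta+O(1)$, and that $|D_s|\le C|s||\Delta_s|$ before $\rho$. On $[-L',-L]$ and before $\rho$, the mean value theorem therefore gives
$$
dD_s=-\Big(\frac{D_s}{|s|}+\hat g_s+\eta_s\Big)ds+dB_s,\qquad|\eta_s|\le C\Delta_s^2+o(1).
$$
By Proposition 3.2(1), $\sup\Delta_s^2$ over this range is of order $1/L$ in probability. Hence $\int\eta^2$ is of order $L^{-1/2}$ in probability, and $\int(\hat g+\eta)^2$ is negligible in probability.

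Switch off the drift $\hat g+\eta$ at $\rho$, or when this integral reaches a small threshold, and apply (2.3). The law of $D_{-L}$ is then at negligible distance from that of the solution of the linear equation,
$$
\frac L{L'}D_{-L'}+L\int_{-L'}^{-L}\frac{dB_s}{|s|}.
$$
By (3.9), the first term is of order $L^{1/4}$ in probability. The second is an independent centred Gaussian variable with variance $L(1-L/L')$. Thus both $\pi$ and $\pi'$ are at negligible distance from $\mathcal N(\chi L^2/4,L)$. In particular, $d_{TV}(\pi,\pi')$ is negligible.

*Step 2: the values.* Let $y\in[\chi L^2/20,L^2]$, and let $(Y^y,v^y)$ be the rescaled deterministic plan started from $y$ at time $-L$. In rescaled variables, (3.8) reads
$$
\mathcal V(y)=\int w\big(c^\sigma Y^y+(v^y)^2\big)ds+\log L-\int whv^y\,ds+O(1)
$$
for large $n$, with an error bounded independently of $L$. As $n\to\infty$, uniformly in $y$ and $s$,
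$$
v^y_s\to\tfrac12\int_{s\wedge\Theta}^\Theta c_u\,du,\qquad\text{where}\quad y=\tfrac12\int_{-L}^\Theta c_u(u+L)\,du .
$$
So the first integral has the same limit in both games.

The limiting plans last for a time of order $L$, and $\Theta$ is $C/L$-Lipschitz in $y$. As elements of $L^2$, they therefore have norm at most $CL^{3/2}$ and are $CL^{-1/2}$-Lipschitz in $y$. Since $\int wh^2\le C$, there are numbers $|b_n|\le CL^{3/2}$ such that, for large $n$,
$$
|\mathcal V(y)-\mathcal V'(y)-b_n|\le C\big(1+L^{-1/2}|y-\chi L^2/4|\big).
$$
By (3.9) and the Cauchy–Schwarz inequality,
$$
\Big|\int(\mathcal V-\mathcal V')\,d(\pi-\pi')\Big|\le CL^{-3/2}+C\,d_{TV}(\pi,\pi')^{1/2},
$$
which is negligible.

*Step 3: the interaction.* Fix $R$ and take $n$ large. On $[-L,2R]$, the functions $h,h'$ and $\bar v-\bar v'$ have $L^2$ norm at most $C$. By the Cauchy–Schwarz inequality and Proposition 3.2(2),
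$$
\int_{-L}^{2R}(\bar v-v_\pi)^2ds\le C\,\mathbb P(\rho\le t_L)\le CL^{-3},
$$
and likewise in the second game. Relation (3.13) holds in both games with the same coefficient, and their rates $v^*$ have the same limit. Hence
$$
\int_{-L}^{R_n}(h-h')(v_\pi-v'_{\pi'})\,ds\le-2(\chi^{-1}-1)\int_{-L}^{R_n}(\bar v-\bar v')^2ds+CL^{-3/2}+o(1).
$$
The first term on the right is nonpositive.

Insert Steps 2 and 3 into Lemma 3.4 with $m=\pi$ and $m'=\pi'$. Letting $n$, $R$ and $L$ tend to infinity, in this order, shows that $d_{TV}(\mathbb P_\pi,\mathbb P'_\pi)$ is negligible. By Step 1, so is $d_{TV}(\mathbb P'_\pi,\mathbb P'_{\pi'})$. $\square$

### 3.3 Examples

The two examples of [10] lie on opposite sides of Theorem 3.7.

#### 3.3.1 Discrete initial distribution

Let $\mu=(1-p_2)\delta_{x_1}+p_2\delta_{x_2}$, with $0<x_1<x_2$ and $0<p_2<1$. Then $\|Q^\sigma-Q^*\|$ is of exact order $\sigma$, and
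$$
\chi(x_1)=\frac{2+\varepsilon p_2}{2+\varepsilon},\qquad\chi(x_2)=\frac2{2+\varepsilon p_2}.
$$
A population of identical players with interaction strength $\varepsilon'$ has $\chi=2/(2+\varepsilon')$. After rescaling, each group therefore exits like such a population on its own. For the parameters $\varepsilon=2$ and $p_2=\frac12$ used in [10], the first group corresponds to $\varepsilon'=\frac23$ and the second to $\varepsilon'=1$.

#### 3.3.2 Exponential initial distribution

Let $S(x)=e^{-x}$ and $r=\varepsilon=1$. Then $\|Q^\sigma-Q^*\|=o(\sigma)$, while for every $x>0$
$$
\frac{\tau^\sigma(x)-\tau^*(x)}{\big(\sigma(1+\frac12e^{-x})\big)^{2/3}}\longrightarrow\mathcal T_1 .
$$
Competition changes the scale of the fluctuations but not their shape. The deterministic model predicts aggregate production with an error smaller than the noise. Its error for each individual exit time is much larger than the noise. By Remark 2.3, the limit law is centred exactly one standard deviation before the predicted date.
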